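# Maximum Likelihood Is Exponentially Worse Than Matrix Inversion for $n$-Dimensional Randomized Binary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $m$ respondents reports $n$ bits, each flipped independently with probability $(1-\rho)/2$. The population distribution can be estimated by inverting the randomization matrix, or by maximizing the likelihood over all distributions. The first method can produce negative probabilities, and the second is commonly regarded as its principled correction. We determine the worst-case total variation error of both, up to factors $e^{o(n)}$, for every sample size and every fixed noise level. Inversion needs $(1+\rho^{-2})^n$ respondents, which is optimal. Maximum likelihood needs $(2\rho^{-2})^n$. Between these sizes there are populations for which inversion has exponentially small error, while the error of maximum likelihood tends to 1, its largest possible value. We also show that maximum likelihood has a sharp threshold at $(1+\rho)^n$ respondents for estimating marginals. Below it, the estimate can be the histogram of the randomized responses, with no noise removed.

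## 1 Introduction

Randomized response (Warner 1965) protects respondents by having them add noise to their own answers. The surveyor knows the distribution of the noise and removes its effect from the aggregate.

As an example, let each respondent report one bit, truthfully with probability $3/4$. If a fraction $y$ of the reports are 1, then $2y-1/2$ is an unbiased estimate of the true fraction. For $y=0.2$ this estimate is negative. Maximizing the likelihood over $[0,1]$ replaces it by 0, which can only reduce the error.

Vinterbo (2018) studied $n$ independently randomized bits. He gave a simple algorithm for the unbiased estimator, based on inverting a Kronecker product, and showed that its variance grows exponentially in $n$. He describes it as a maximum likelihood estimator, which it is whenever its $2^n$ entries are nonnegative. If some answer patterns are absent from the population, negative entries are to be expected at every sample size. Maximum likelihood is then a different estimator. It is usually computed by expectation maximization (EM), also called the iterative Bayesian update.

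The one-bit example suggests that this estimator should be at least as accurate as inversion, and that some of the exponential loss comes from ignoring nonnegativity. We show that for estimating the whole distribution in the worst case, the opposite holds.

### 1.1 Contributions in Detail

Let each bit be kept with probability $a\in(1/2,1)$, and let $\rho=2a-1$. Our contributions are

- the exact exponential order of the worst-case error of maximum likelihood, for all sample sizes (Theorem 4.2a), together with a routine lower bound showing that inversion attains the optimal order (Proposition 4.1),
- populations for which the maximum likelihood estimate is asymptotically disjoint from the truth while inversion is exponentially accurate (Theorem 4.2b),
- an exponential gap in squared error that persists for arbitrarily large samples (Corollary 1),
- a criterion, valid for every population, for whether maximum likelihood removes the noise or returns the raw responses (Theorem 4.3), and the resulting sharp thresholds for marginals (Corollary 2).

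The main result is the lower bound in Theorem 4.2. All proofs are in Appendix A.

## 2 Related Work

It has long been known that inversion and maximum likelihood differ on the boundary of the parameter space (van den Hout and van der Heijden 2002). Agrawal and Aggarwal (2001) proposed EM for randomized data, and Fanti, Pihur, and Erlingsson (2015) used it to estimate joint distributions in Rappor. ElSalamouny and Palamidessi (2019, 2025) prove convergence and consistency for a fixed mechanism. For a fixed distribution with full support, the two estimators are asymptotically equivalent (Pastore and Gastpar 2018). Experimental comparisons of decoders appear in Kairouz, Bonawitz, and Ramage (2016), Cormode, Kulkarni, and Srivastava (2018), and Pinzón et al. (2026). These works do not determine how the error of maximum likelihood depends on $n$. The optimal error in a single cell is the subject of noisy population recovery (De, O'Donnell, and Servedio 2017; Polyanskiy, Suresh, and Wu 2017), where other estimators are used.

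Maximum likelihood and least squares can be suboptimal over large or unfavorably shaped parameter sets (Birgé and Massart 1993; Chatterjee 2014; Kur et al. 2024). As in those examples, the failure below occurs because a wrong parameter leaves more room for fitting noise than the true one. Here the parameter set is the probability simplex, and the size of the failure can be determined exactly.

Several of our tools have precedents. The optimality condition for mixture likelihoods is classical (Lindsay 1983). Our use of it in the upper bounds follows the approach of van de Geer (1996). The construction in Lemma A.2 is in the spirit of lower bounds for polynomial threshold functions (Beigel 1994), particularly Sherstov's (2013) use of level sets of an integer linear form.

## 3 Randomizers and Estimators

### 3.1 Length $n$ Bit Strings and Their Randomization

Let $\mathbb B=\{0,1\}$ and $N=2^n$. The true responses $X_1,\dots,X_m$ are drawn independently from a distribution $\pi$ on $\mathbb B^n$. A respondent holding $x$ reports $y$ with probability
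$$C_{y,x}=a^{\,n-|x\oplus y|}(1-a)^{|x\oplus y|}.$$
This is Vinterbo's iterated bisymmetric randomizer. The reports $Y_1,\dots,Y_m$ have distribution $C\pi$, and $\bar y$ denotes their empirical distribution. We write $d(\pi,\pi')=\frac12\sum_x|\pi(x)-\pi'(x)|$ for total variation distance. Throughout, $a$ is fixed, limits are taken as $n\to\infty$, and implied constants may depend on $a$.

### 3.2 Inversion and Maximum Likelihood

The inversion estimator is $\hat\pi_{\rm inv}=C^{-1}\bar y$. Vinterbo (2018) shows that
$$\operatorname E\sum_x\big(\hat\pi_{\rm inv}(x)-\pi(x)\big)^2=\frac{c-\pi^T\pi}{m},\qquad c=\Big(\frac{1+\rho^{-2}}2\Big)^n. \tag{1}$$
Let $\hat\pi_+$ be the distribution obtained by setting its negative entries to zero and rescaling.

A maximum likelihood estimate $\hat\pi_{\rm ML}$ is a distribution $\pi'$ that maximizes $\sum_j\ln (C\pi')(Y_j)$. Our results hold for every choice of maximizer. The worst-case risk of an estimator is
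$$R(\hat\pi)=\sup_\pi\operatorname E\,d(\hat\pi,\pi).$$

## 4 The Cost of Maximum Likelihood

### 4.1 Estimating the Whole Distribution

We first record the best achievable risk.

**Proposition 4.1.** *For all $m$,*
$$R(\hat\pi_+)\le\frac12\sqrt{\frac{(1+\rho^{-2})^n}{m}},\qquad \inf_{\hat\pi}R(\hat\pi)\ge\Omega\Big(\frac1n\Big)\min\Big\{1,\sqrt{\frac{(1+\rho^{-2})^n}{m}}\Big\}.$$

Our main result is the following.

**Theorem 4.2.**

a. *Uniformly in $m\ge1$,*
$$R(\hat\pi_{\rm ML})=e^{o(n)}\min\Big\{1,\sqrt{\frac{(2\rho^{-2})^n}{m}}\Big\}.$$

b. *Let $1+\rho^{-2}<b<2\rho^{-2}$ and $m=\lceil b^n\rceil$. There are distributions $\pi_n$ for which $d(\hat\pi_{\rm ML},\pi_n)\to1$ in probability, although $R(\hat\pi_+)$ is exponentially small.*

The reason for the failure is as follows. The histogram $\bar y$ contains sampling noise in about $2^n$ directions. Fitting this noise increases the likelihood, but requires moving cell probabilities both up and down. An estimate therefore benefits from placing a little mass on cells that are truly empty. We construct a set of empty cells that can be given this mass cheaply only through an exponentially larger change elsewhere. That change resembles the parity of all $n$ bits, so randomization shrinks it by about $\rho^n$. It costs about $m\rho^{2n}$ in log-likelihood, which is outweighed by the gain until $m\rho^{2n}$ reaches $2^n$.

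The gap also appears in the loss function of (1).

**Corollary 1.** *Uniformly in $m\ge(2\rho^{-2})^n$,*
$$\sup_\pi\operatorname E\sum_x\big(\hat\pi_{\rm ML}(x)-\pi(x)\big)^2\ge\frac cm\Big(\frac2{1+\rho^2}\Big)^{n}e^{-o(n)}.$$

This is consistent with the classical efficiency of maximum likelihood, which concerns interior points of the simplex.

### 4.2 Estimating Marginals

Inversion estimates a given $k$-way marginal from a number of respondents that does not depend on $n$. The marginals of $\hat\pi_{\rm ML}$ behave differently. Define
$$\Lambda(y)=\frac{\max_xC_{y,x}}{(C\pi)(y)}=\frac{a^n}{(C\pi)(y)},$$
and let $Y$ have distribution $C\pi$. The estimator's behavior depends on whether $m$ is smaller or larger than $\Lambda(Y)$.

**Theorem 4.3.** *For all $n\ge2$, $m$, $\pi$, and $0<t\le m/n$,*

a. $\operatorname E\,d(\hat\pi_{\rm ML},\bar y)=O\big(P(\Lambda(Y)<n^5m)+1/n\big)$,

b. $\operatorname E\,d(C\hat\pi_{\rm ML},C\pi)^2=O\big(P(\Lambda(Y)>t)+\sqrt{nt/m}\big)$.

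We say that $\hat\pi_{\rm ML}$ *recovers marginals* if, for every $k=o(n)$, the largest total variation error among its $k$-way marginals tends to 0 in probability.

**Corollary 2.** *Let $m=\lceil b^n\rceil$ with $b>1$, and let $b_0=(a/(1-a))^{1-a}$.*

a. *If $b<b_0$, then $d(\hat\pi_{\rm ML},\bar y)\to0$ in probability for every sequence of populations. If $b>b_0$, marginals are recovered for populations supported on $e^{o(n)}$ strings.*

b. *If $b>2a$, marginals are recovered for every sequence of populations. If $b<2a$, there are populations in which the first bit is always 0, yet its estimated probability of being 1 tends to $1-a$.*

### 4.3 Privacy Considerations

Each bit is randomized with differential privacy level $\alpha=\ln(a/(1-a))$, and $\rho=\tanh(\alpha/2)$. The ratio of the sample sizes in Theorem 4.2 and Proposition 4.1 is
$$\Big(\frac2{1+\rho^2}\Big)^n=(1+\operatorname{sech}\alpha)^n.$$
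The penalty for using maximum likelihood thus increases with the protection offered, and its base tends to 2 as $\alpha\to0$.

Theorem 4.3 also has a privacy interpretation. For $\pi$ with full support, $\ln\Lambda(y)$ is the pointwise maximal leakage of the report $y$ (Saeidian et al. 2023). The quantity $\ln\operatorname E\Lambda(Y)=n\ln(2a)$ is the maximal leakage of the randomizer (Issa, Wagner, and Kamath 2020). The worst-case threshold for marginals is its exponential.

## 5 Case Studies

Vinterbo (2018) identifies several devices with the randomizer studied here. Warner's spinner with truth probability $p>1/2$ has $\rho=2p-1$. The unrelated question device that substitutes a fair coin with probability $p$ has $\rho=1-p$. Rappor has $\rho=1-f$ in one-time mode, and $\rho=(1-f)(2q-1)$ when its second stage is symmetric.

The table gives the base $b$ of each threshold $m=b^n$.

| Device | $\rho$ | ML, marginals, small support | ML, marginals, worst case | Inversion, whole distribution | ML, whole distribution |
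|---|---|---|---|---|---|
| Warner, $p=0.9$ | 0.8 | 1.246 | 1.8 | 2.563 | 3.125 |
| Unrelated question, $p=1/2$, or one-time Rappor, $f=1/2$ | 0.5 | 1.316 | 1.5 | 5 | 8 |
| Symmetric Rappor, $f=1/2$, $q=3/4$ | 0.25 | 1.211 | 1.25 | 17 | 32 |

## 6 Conclusion

For independently randomized bits, inversion followed by clipping has optimal worst-case total variation error up to a factor $O(n)$. Enforcing nonnegativity through the likelihood requires exponentially more respondents, both for the whole distribution and for its marginals, and we have determined both exponents.

The populations in Theorem 4.2 are specially constructed, and the $o(n)$ terms in our proof are large, so the theorem does not predict errors for a particular short survey. Corollary 2a, in contrast, describes a failure for all populations. Our results concern exact maximizers and leave open the behavior of EM with early stopping.

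## A Proofs

We use the standard Hoeffding, Bernstein, Fano, symmetrization, contraction and Gaussian concentration inequalities (Boucheron, Lugosi, and Massart 2013).

Until the proof of Theorem 4.3, inner products $\langle f,g\rangle$ and norms $\|f\|_1,\|f\|_2$ refer to the uniform probability measure on $\mathbb B^n$. A *density* is a nonnegative function with mean 1. We set
$$p=N\pi,\quad q=Cp,\quad \hat q=N\bar y,\quad p^*=N\hat\pi_{\rm ML},\quad \varepsilon=\sqrt{N/m},\quad\gamma=\rho^{-n}\varepsilon.$$
For $S\subseteq[n]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $f_S=\langle f,\chi_S\rangle$. Write $\chi=\chi_{[n]}$.

### Observation 1

The matrix $C$ is symmetric, and $C\chi_S=\rho^{|S|}\chi_S$. Its inverse is the $n$-fold Kronecker power of $\rho^{-1}\begin{pmatrix}a&a-1\\a-1&a\end{pmatrix}$. Hence $\|C^{-1}f\|_1\le\rho^{-n}\|f\|_1$, and each row of $C^{-1}$ has sum of squares $c$.

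The derivative of the log-likelihood at $p^*$ toward any point mass is nonpositive. That is,
$$C\big(\hat q/Cp^*\big)\le1\quad\text{at every }x\in\mathbb B^n. \tag{2}$$

### Proof of Proposition 4.1

Suppose the negative entries of $\hat\pi_{\rm inv}$ sum to $-u$. Clipping decreases the sum of absolute errors by $u$, and rescaling increases it by at most $u$. The upper bound now follows from (1) and Cauchy–Schwarz.

For the lower bound, choose $k$ to maximize $D\rho^{-2k}$, where $D=\binom nk$. Then $D\to\infty$ and $D\rho^{-2k}\ge(1+\rho^{-2})^n/(n+1)$. For a sign vector $s$, let $F^s=\sum_{|S|=k}s_S\chi_S$. By Hoeffding's inequality and a union bound, at least half of all $s$ satisfy $\|F^s\|_\infty\le2\sqrt{nD}$. Among these we can greedily choose $e^{D/8}/2$ vectors at pairwise Hamming distance at least $D/4$.

Let $t=\min\{1/(4\sqrt{nD}),\ \rho^{-k}/(10\sqrt m)\}$. The functions $1+tF^s$ are densities. Since $\|F\|_1\ge\|F\|_2^2/\|F\|_\infty$, their pairwise $L^1$ distances are at least $t\sqrt{D/n}/4$. Under each of them, the Kullback–Leibler divergence of the $m$ reports from uniform is at most $mt^2\rho^{2k}D\le D/100$. Fano's inequality gives risk $\Omega(t\sqrt{D/n})$, as claimed. $\square$

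### Lemmas for Theorem 4.2

The first lemma says that maximum likelihood is stable under changes of the data.

**Lemma A.1.** *Let $p'$ and $\tilde q$ be densities with $\tilde q\ge Cp'/2$ and $C(\tilde q/Cp')\le1$. Then*
$$\|p^*-p'\|_1\le8\rho^{-n}H,\qquad\text{where } H=\|\sqrt{\tilde q}-\sqrt{\hat q}\|_2.$$

*Proof.* Let $U=Cp^*/Cp'$. The hypothesis gives $\langle\tilde q,U\rangle=\langle p^*,C(\tilde q/Cp')\rangle\le1$. In the same way, (2) gives $\langle\hat q,1/U\rangle\le1$. Therefore
$$\big\|\sqrt{\tilde qU}-\sqrt{\hat q/U}\big\|_2^2\le2-2\langle\sqrt{\tilde q},\sqrt{\hat q}\rangle=H^2.$$
By Cauchy–Schwarz, $\|\tilde qU-\hat q/U\|_1\le2H$ and $\|\tilde q-\hat q\|_1\le2H$. Considering $U\ge1$ and $U\le1$ separately shows that
$$\tilde q\,|U-1|\le|\tilde qU-\hat q/U|+|\tilde q-\hat q|.$$
Thus $\|Cp^*-Cp'\|_1\le2\|\tilde q(U-1)\|_1\le8H$. Apply Observation 1. $\square$

For the next three lemmas, fix $b>1+\rho^{-2}$ and $\delta\in(0,1/2)$, and assume $m\ge b^n$. Note that $b>2/\rho>2$. Set
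$$W=\rho^{-(1/2-\delta)n}.$$
We write $A\lesssim B$ for $A\le e^{o(n)}B$, and $A\asymp B$ if also $B\lesssim A$. "With high probability" means with probability $1-o(1)$. All these error terms depend only on $a$, $b$ and $\delta$.

Regard the subsets of $[n]$ as a vector space under symmetric difference. A subspace $V$ partitions $\mathbb B^n$ into $|V|$ *blocks* of equal size, according to the values of $\chi_S$ for $S\in V$. A *block function* is a function constant on blocks, or equivalently one with Fourier support in $V$. We now construct the set $Z$ of empty cells.

**Lemma A.2.** *There are a subspace $V$ with $|V|\lesssim1$, a union of blocks $Z$, a block $Z_0\subseteq Z$, block functions $v$ and $\mu$, and a number $\Delta=o(n)$ such that*

1. *$C1_{Z^c}\ge1-a$ everywhere,*
2. *$v=1$ on $Z$, $v$ has mean 0, and $\|Cv\|_\infty\lesssim\rho^nW$,*
3. *$1_{Z_0}\le\mu\lesssim1_Z$, and $|\mu_S|\lesssim1/W$ whenever $|S|>n/2+\Delta$.*

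*Proof.* Let
$$K=\lceil n/\sqrt{\ln n}\rceil,\qquad r=\lceil\ln W/\ln K\rceil=\Theta(n/\ln n),$$
so that $K^r\asymp W$. Let $B=2^\beta-1$ be the smallest number of this form with $BK\ge16n\ln(1/\rho)$. Then $BK=O(n)$ and $\beta=O(\ln\ln n)$, so $L=K\beta=o(n)$.

*The subspace.* For $l=1,\dots,L$, let $S_l$ consist of $l$ and a random subset of $\{L+2,\dots,n\}$. Each element is included independently with probability $\tau=(\ln n)^{3/4}/n$. For $A\subseteq[L]$, let $S_A$ be the symmetric difference of the $S_l$ with $l\in A$. Then $|S_A|-|A|$ is binomial, and it deviates from its mean by more than $\sqrt{nL}$ with probability at most $2e^{-2L}$. By a union bound, we can fix the sets so that
$$|S_A|=\tfrac n2\big(1-(1-2\tau)^{|A|}\big)+o(n)\quad\text{for all }A.$$
Since $\tau r\to0$ and $\tau K\to\infty$, there is $\Delta=o(n)$ with
$$|S_A|\le\tfrac n2+\Delta\ \text{ always},\qquad|S_A|\le\Delta\ \text{ if }|A|\le r,\qquad|S_A|\ge\tfrac n2-\Delta\ \text{ if }|A|\ge\tfrac K8. \tag{3}$$
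Let $V$ be spanned by $S_1,\dots,S_L$ and $[n]$. These $L+1$ sets are linearly independent.

*The set $Z$.* Divide the $L$ parities of $x$ on $S_1,\dots,S_L$ into $K$ groups of $\beta$ bits. Read the groups as binary numbers $u_1,\dots,u_K\in\{0,\dots,B\}$. Let $\psi$ be the density, depending only on $u$, under which the $u_i$ are independent $\mathrm{Bin}(B,1/2)$ variables. If $u^0$ maximizes $\psi$, then $1\le\psi(u^0)\le2^L$. Define
$$g=\sum_{i=1}^Ki\,(u_i-u_i^0),\qquad Z=\{0\le g\le r,\ \chi=(-1)^g\},\qquad Z_0=\{u=u^0,\ \chi=1\}.$$
Flipping bit $L+1$ changes $\chi$ and preserves $g$. Of two strings differing only in that bit, at least one is therefore outside $Z$. This proves item 1.

*The function $v$.* The polynomial $Q(s)=\sum_{j=0}^r(-2)^j\binom sj$ equals $(-1)^s$ for $s=0,\dots,r$. Hence $v=\chi\,Q(g)$ equals 1 on $Z$. As $|g|\le BK^2$ and $BK/r=O(\ln n)$,
$$\|v\|_\infty\le2^{r+1}\binom{BK^2+r}{r}\le K^r\,O(\ln n)^r\lesssim W.$$
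The function $g$ is affine in the characters $\chi_{S_l}$, so $Q(g)$ involves only the $\chi_{S_A}$ with $|A|\le r$. By (3), $v$ has at most $2^L$ nonzero Fourier coefficients, all on sets of size at least $n-\Delta$. This proves item 2.

*The function $\mu$.* Put
$$\nu=\psi\sum_{s=0}^r(-1)^s\binom rs1_{\{g=s\}},\qquad\mu=|\nu|+\chi\nu=2|\nu|1_Z.$$
Then $1_{Z_0}\le\mu\le2^{L+r+1}1_Z$. Let $|S|>n/2+\Delta$. By (3), $|\nu|$ has no coefficient at $S$. The coefficient of $\chi\nu$ at $S$ vanishes unless the complement of $S$ is some $S_A$, and then $|A|<K/8$. In that case $\chi_{S_A}$ depends only on the $u_i$ in a set $I$ of fewer than $K/8$ indices.

Write $1_{\{g=s\}}=\int_{-1/2}^{1/2}e^{2\pi\mathrm i\omega(g-s)}d\omega$. Independence of the $u_i$ under $\psi$ gives
$$|\mu_S|=|\nu_{S_A}|\le\int_{-1/2}^{1/2}|2\sin\pi\omega|^r\prod_{i\notin I}|\cos\pi i\omega|^B\,d\omega.$$
For $|\omega|\le1/K$, the integrand is at most $(2\pi/K)^r\lesssim1/W$. For $|\omega|>1/K$, summing a geometric series gives
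$$\sum_{i=1}^K\sin^2\pi i\omega\ge\frac K2-\frac1{2|\sin\pi\omega|}\ge\frac K4.$$
At least $K/8$ of this sum comes from $i\notin I$. The integrand is then at most $2^re^{-BK/16}\le2^r\rho^n\lesssim1/W$. This proves item 3. $\square$

Next we replace the likelihood by a Gaussian least squares problem. Call a density $p$ *admissible* if it is a block function, vanishes on $Z$, and is at least $1/n$ outside $Z$. For such $p$ we have $(1-a)/n\le q\le|V|$. Thus $q\asymp1$, and the norm $\|F\|_q=\|F/\sqrt q\|_2$ satisfies $\|F\|_q\asymp\|F\|_2$.

Let $\Gamma$ be a standard Gaussian vector indexed by $\mathbb B^n$, and let
$$\zeta=\varepsilon\sqrt q\,\Gamma,\qquad\xi=\zeta-q\langle\zeta,1\rangle.$$
Then $\xi$ is the orthogonal projection of $\zeta$, in $\|\cdot\|_q$, onto the functions of mean 0. Define
$$f=\arg\min\{\|\xi-CF\|_q:\ p+F\text{ is a density}\},\qquad\bar f=\operatorname Ef.$$
The minimizer is unique because $C$ is invertible. Translations of $\mathbb B^n$ that preserve every block preserve $p$ and the law of $\xi$. Hence $\bar f$ is a block function.

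Suppose that $M$ is a linear operator with $M\chi_S=M_S\chi_S$ for all $S$. Then
$$\operatorname{Var}(M\xi)(x)\le\operatorname{Var}(M\zeta)(x)=\varepsilon^2\sum_yM_{x,y}^2q(y)\asymp\frac{\varepsilon^2}N\sum_SM_S^2. \tag{4}$$
By a union bound, with high probability $\|M\xi\|_\infty^2$ is at most $e^{o(n)}$ times the right side.

**Lemma A.3.** *For admissible $p$, the reports can be coupled with $\xi$ so that, with high probability,*
$$\|f-\bar f\|_\infty\lesssim\sqrt{Nc/m},\qquad\|p^*-(p+f)\|_1\lesssim\rho^{-n}\varepsilon^2\ln m.$$

*Proof.* The vector $Cf$ is the projection of $\xi$, in $\|\cdot\|_q$, onto a closed convex set containing 0. Such projections are nonexpansive. The map $\Gamma\mapsto Cf$ therefore has Euclidean Lipschitz constant $\lesssim\varepsilon$. By Observation 1, each map $\Gamma\mapsto f(x)$ has Lipschitz constant $\lesssim\varepsilon\sqrt c$. Gaussian concentration and a union bound give the first claim, and also $\|Cf-C\bar f\|_\infty\lesssim\varepsilon$.

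Since $C\bar f$ is a block function,
$$\|C\bar f\|_\infty\lesssim\|C\bar f\|_q\le\operatorname E\|\xi\|_q\le\varepsilon.$$
With high probability, then, $\|Cf\|_\infty\lesssim\varepsilon$, and by (4) also $\|\xi\|_\infty\lesssim\varepsilon$.

Let $p'=p+f$ and $h_0=(\xi-Cf)/q$. Optimality of $p'$ means that $Ch_0\le\lambda$ everywhere, where $\lambda=\langle p',Ch_0\rangle$. As $\langle q,h_0\rangle=0$, we have $\lambda=\langle Cf,h_0\rangle$, so $|\lambda|\lesssim\varepsilon^2$. Put $h=h_0-\lambda$ and
$$\tilde q=(1+h)\,Cp'=q+\xi-\lambda q+h\,Cf.$$
The bound $\|h\|_\infty\lesssim\varepsilon$ is exponentially small, $Ch\le0$, and $\langle Cp',h\rangle=0$. So $p'$ and $\tilde q$ satisfy the hypotheses of Lemma A.1. Moreover $\tilde q\asymp1$ and $\|\tilde q-q-\xi\|_\infty\lesssim\varepsilon^2$.

We now use the theorem of Komlós, Major, and Tusnády (1975). It couples the empirical distribution function $F_m$ of $m$ uniform variables with a Brownian bridge $\mathcal B$ so that
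$$\sup_t\big|m(F_m(t)-t)-\sqrt m\,\mathcal B(t)\big|=O(\ln m)$$
with probability at least $1-1/m$. Partition $[0,1]$ into intervals of lengths $q(y)/N$. The increments of $NF_m$ have the law of $\hat q$, and those of $N\mathcal B/\sqrt m$ have the law of $\xi$. Hence $\|\hat q-q-\xi\|_\infty=O(\varepsilon^2\ln m)$. Lemma A.1 applies with $H\lesssim\varepsilon^2\ln m$. $\square$

**Lemma A.4.** *For admissible $p$, the following holds with high probability: if $p+f>0$ outside $Z$, then $\|f\|_1\gtrsim\rho^{\delta n}\gamma$.*

*Proof.* If $p+f>0$ outside $Z$, the constraints there are inactive. By convexity, $f$ then minimizes $\|\xi-CF\|_q$ over all $F$ that have mean 0 and are nonnegative on $Z$. Write $\sigma=\rho^{-n/2}\varepsilon$.

*Step 1: the residual is small.* Split $\xi=\xi'+\xi''$, where $\xi''$ contains the Fourier terms with $|S|>(1+\delta)n/2$. These sets form a fraction at most $e^{-\delta^2n/2}$ of all sets. By (4), with high probability,
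$$\|\xi''\|_\infty\lesssim e^{-\delta^2n/4}\varepsilon,\qquad t:=\|C^{-1}\xi'\|_\infty\lesssim\rho^{-(1+\delta)n/2}\varepsilon.$$
The function $F=C^{-1}\xi'+tv$ has mean 0 and is nonnegative on $Z$. Its residual is $\xi''-tCv$, and $t\|Cv\|_\infty\lesssim\rho^{\delta n/2}\varepsilon$ by Lemma A.2. Since $f$ does at least as well, there is a constant $c_1>0$ with
$$\|\xi-Cf\|_2\lesssim e^{-c_1n}\varepsilon. \tag{5}$$
We take $c_1\le\frac12\ln2$.

*Step 2: a small residual requires mass on $Z_0$.* Call a coset of $V$ balanced if all its members have size within $\sqrt{n\ln(4|V|)}=o(n)$ of $n/2$. By Hoeffding's inequality and a union bound, at least half of the cosets are balanced. Let $P$ be the orthogonal projection onto the span of their characters. It commutes with $C$ and with multiplication by block functions. Also $Pq=0$, since $V$ contains $\emptyset$ and is not balanced. The nonzero eigenvalues of $C^{-1}P$ are all $\asymp\rho^{-n/2}$.

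Let $w=1_{Z_0}C^{-1}P\xi=1_{Z_0}C^{-1}P\zeta$, so that $Pw=w$. By (4), each $w(x)$ with $x\in Z_0$ is a centered Gaussian with standard deviation $\asymp\sigma$. Its absolute value is below $1/n$ times its standard deviation with probability at most $1/n$. By Markov's inequality, with high probability this happens for at most half of $Z_0$. So with high probability $\|w\|_2\gtrsim\sigma$ and $\|w\|_\infty\lesssim\sigma$. Using (5),
$$\langle w,f\rangle=\|w\|_2^2+\langle w,C^{-1}P(Cf-\xi)\rangle\gtrsim\sigma^2.$$
Since $f\ge0$ on $Z$,
$$\langle\mu,f\rangle\ge\langle1_{Z_0},f\rangle\ge\frac{\langle w,f\rangle}{\|w\|_\infty}\gtrsim\sigma. \tag{6}$$

*Step 3: mass on $Z_0$ requires a large error.* Expand $\langle\mu,f\rangle=\sum_{S\in V}\mu_Sf_S$, a sum of $e^{o(n)}$ terms. If $|S|>n/2+\Delta$, then $|\mu_Sf_S|\lesssim\|f\|_1/W$ by Lemma A.2.

For the other terms, apply (4) to the projection onto block functions. It gives $|\xi_S|\lesssim2^{-n/2}\varepsilon$ for all $S\in V$, with high probability. Together with (5),
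$$|\mu_Sf_S|\lesssim\rho^{-n/2}\big(|\xi_S|+\|Cf-\xi\|_2\big)\lesssim e^{-c_1n}\sigma.$$
These terms are negligible in (6). Therefore $\|f\|_1\gtrsim W\sigma=\rho^{\delta n}\gamma$. $\square$

### Proof of Theorem 4.2

*Upper bound.* Apply Lemma A.1 with $p'=p$ and $\tilde q=q$. We have $\operatorname EH^2\le\operatorname E\|(\hat q-q)/\sqrt q\|_2^2\le N/m$. Hence $R(\hat\pi_{\rm ML})\le\min\{1,4\gamma\}$ for all $n$ and $m$.

*Choice of population.* Let $m\ge b^n$ with $b>1+\rho^{-2}$, and take $\delta$ small enough that $\sqrt{2/b}<\rho^\delta$. Both bounds in Lemma A.3 are exponentially small, since $Nc=(1+\rho^{-2})^n$ and $b>2/\rho$. The second bound equals $\gamma\varepsilon\ln m$, so it is also exponentially smaller than $\rho^{\delta n}\gamma$.

We choose the population to lie where the estimator removes mass. Let $\mathcal D$ be the compact convex set of densities that are block functions and vanish on $Z$. Let $p_0\in\mathcal D$ be constant outside $Z$. For $p_1\in\mathcal D$, the density
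$$p=\tfrac1np_0+\big(1-\tfrac1n\big)p_1$$
is admissible. For this $p$, let $\phi=\max\{-\bar f,0\}$ and $\kappa=\|\phi\|_1$. Then $\phi$ is a block function, and it vanishes on $Z$ because $f\ge0$ there.

For fixed $\Gamma$, the density $p+f$ is the unique minimizer, over a fixed compact set, of a function jointly continuous in $p$ and its argument. It is therefore continuous in $p$, and by bounded convergence so is $\bar f$. Brouwer's theorem gives a fixed point of the map $p_1\mapsto(p_1+\phi)/(1+\kappa)$ on $\mathcal D$. At this point $\phi=\kappa p_1$. We take $\pi_n=p/N$ and distinguish two cases.

*Case 1: $\kappa\ge1-1/n$.* The distance $d(\hat\pi_{\rm ML},\pi_n)$ is the mean of the negative part of $p^*-p$. By Lemma A.3, with high probability it is at least $\kappa-o(1)=1-o(1)$.

*Case 2: $\kappa<1-1/n$.* Outside $Z$ we have $p+\bar f\ge p-\kappa p_1\ge1/n$. By Lemma A.3, with high probability $p+f>0$ outside $Z$. Lemmas A.4 and A.3 now give $d(\hat\pi_{\rm ML},\pi_n)\gtrsim\rho^{\delta n}\gamma$ with high probability.

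*Part b.* Here $\gamma$ grows exponentially, and so does $\rho^{\delta n}\gamma$ for sufficiently small $\delta$. Since $d\le1$, Case 2 is impossible for large $n$. Case 1 is the claim about $\hat\pi_{\rm ML}$, and Proposition 4.1 gives the claim about $\hat\pi_+$.

*Part a.* For $m\ge b^n$, both cases give $R(\hat\pi_{\rm ML})\gtrsim\rho^{\delta n}\min\{1,\gamma\}$. For $m<b^n$, Proposition 4.1 gives $R(\hat\pi_{\rm ML})\gtrsim((1+\rho^{-2})/b)^{n/2}$. We may take $\delta$ arbitrarily small and $b$ arbitrarily close to $1+\rho^{-2}$. Thus $R(\hat\pi_{\rm ML})\ge e^{-o(n)}\min\{1,\gamma\}$ uniformly in $m$. $\square$

### Proof of Corollary 1

By Cauchy–Schwarz and Jensen's inequality, the supremum is at least $4R(\hat\pi_{\rm ML})^2/N$. By Theorem 4.2a this is $e^{o(n)}\rho^{-2n}/m$. Finally, $\rho^{-2n}=c\,(2/(1+\rho^2))^n$. $\square$

### Proof of Theorem 4.3

*Part a.* Let $\eta=(1-a)/a$ and $k(x,y)=\eta^{|x\oplus y|}=C_{y,x}/a^n$. Call $y$ *light* if $\Lambda(y)\ge n^5m$. For every $x$,
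$$m\operatorname E\big[k(x,Y)1_{\{Y\text{ light}\}}\big]\le n^{-5}\sum_yC_{y,x}=n^{-5}. \tag{7}$$
Call a report $Y_j$ *isolated* if it is light and no other light report $Y_l$ has $k(Y_j,Y_l)>n^{-4}$. An isolated report occurs only once. Let $A$ be the set of isolated reports, and write $|A|=(1-\theta)m$. By (7) and Markov's inequality,
$$\operatorname E\theta\le P(Y\text{ is not light})+1/n.$$

Let $F(x)$ be the sum of $k(x,Y_j)$ over the light reports with $k(x,Y_j)\le n^{-2}$. Independence and (7) give $\operatorname Ee^{n^2F(x)}\le e^{2}$. Except with probability $2^ne^{2-2n}=O(1/n)$, we thus have $F(x)\le2/n$ for all $x$. Assume this event.

By the triangle inequality, each $x$ has at most one $y\in A$ with $k(x,y)>n^{-2}$. Consequently,
$$\sum_{y\in A,\ y\ne x}k(x,y)\le\frac2n+\eta\,1_{\{x\notin A\}}.$$
Evaluate (2) at $y\in A$, and keep only the term contributed by that report. This gives $\sum_x\hat\pi_{\rm ML}(x)k(x,y)\ge1/m$. Hence
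$$D:=\sum_{y\in A}\Big(\frac1m-\hat\pi_{\rm ML}(y)\Big)_+\le\frac2n+\eta\big(1-\hat\pi_{\rm ML}(A)\big)\le\frac2n+\eta(\theta+D).$$
Since $\eta<1$, we get $D=O(\theta+1/n)$. The claim follows from $d(\hat\pi_{\rm ML},\bar y)\le D+\theta$.

*Part b.* For a distribution $\pi'$, let $U_{\pi'}=C\pi'/C\pi$, and write $U=U_{\hat\pi_{\rm ML}}$. Averaging (2) against $\pi$ gives $m^{-1}\sum_j1/U(Y_j)\le1$. The function $\varphi(u)=(1-u)/(1+u)$ satisfies $\varphi(u)\le(1/u-1)/2$, so $\sum_j\varphi(U(Y_j))\le0$. For an independent report $Y$, we have $\operatorname E_YU(Y)=1$, and Cauchy–Schwarz gives
$$\operatorname E_Y\varphi(U(Y))=\frac12\operatorname E_Y\frac{(1-U(Y))^2}{1+U(Y)}\ge d(C\hat\pi_{\rm ML},C\pi)^2.$$
It therefore suffices to bound the expectation of
$$\sup_{\pi'}\Big(\operatorname E_Y\varphi(U_{\pi'}(Y))-\frac1m\sum_j\varphi(U_{\pi'}(Y_j))\Big).$$

Let $G=\{y:\Lambda(y)\le t\}$. As $|\varphi|\le1$, the complement of $G$ contributes at most $2P(Y\notin G)$. The function $\varphi$ is 2-Lipschitz on $[0,\infty)$, and $U_{\pi'}$ is linear in $\pi'$. By symmetrization and contraction, $G$ contributes at most
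$$4\operatorname E\max_x\frac1m\sum_js_j\frac{C_{Y_j,x}}{(C\pi)(Y_j)}1_G(Y_j),$$
where the $s_j$ are independent random signs. For each $x$, the summands are centered, bounded by $t$, and have variance at most $t$. Bernstein's inequality over the $2^n$ values of $x$ bounds this by $O(\sqrt{nt/m}+nt/m)$, and $nt/m\le1$. $\square$

### Proof of Corollary 2

Randomization commutes with taking marginals. By Observation 1 in dimension $k$, every $k$-way marginal of $\hat\pi_{\rm ML}$ has error at most $\rho^{-k}d(C\hat\pi_{\rm ML},C\pi)$. By Theorem 4.3b, marginals are thus recovered whenever $P(\Lambda(Y)>b_1^n)$ is exponentially small for some $b_1<b$.

*Part a.* Let $X$ be the true response behind $Y$. Then
$$\Lambda(Y)=\Big(\frac a{1-a}\Big)^{|X\oplus Y|}J,\qquad J=\frac{C_{Y,X}}{(C\pi)(Y)}.$$
Fix $\delta>0$. By Hoeffding's inequality, the first factor lies between $b_0^ne^{-\delta n}$ and $b_0^ne^{\delta n}$, except with exponentially small probability. Since $\operatorname E[1/J]=1$, we have $P(J<e^{-\delta n})\le e^{-\delta n}$. For $b<b_0$ and small $\delta$, Theorem 4.3a gives the first claim.

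Next, $J\le1/\pi(X)$. If $\pi$ is supported on $e^{o(n)}$ strings, then $P(J>e^{\delta n})\le e^{o(n)-\delta n}$. Any $b_1\in(b_0,b)$ now gives the second claim.

*Part b.* We have $\operatorname E\Lambda(Y)=(2a)^n$ for every $\pi$. If $b>2a$, apply Markov's inequality with $b_1\in(2a,b)$.

If $b<2a$, let $\pi$ be uniform on the strings whose first bit is 0. Then $\Lambda\ge(2a)^{n-1}\ge n^5m$ everywhere for large $n$. By Theorem 4.3a, $d(\hat\pi_{\rm ML},\bar y)\to0$ in probability. The fraction of reports whose first bit is 1 tends to $1-a$. $\square$
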